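# A Tight Boyd–Carr Bound for Every Cycle Length up to the Girth of the Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Schalekamp, Williamson and van Zuylen proved the conjecture of Boyd and Carr that, for metric costs, an optimal 2-matching costs at most $10/9$ times the subtour LP. We show that this is the first in an infinite sequence of tight bounds whose limit is $4/3$.

For every $k\ge 3$ and every feasible solution $x$ of the subtour LP, we find a 2-matching of cost at most $\frac43-\frac2{3k}$ times the cost of $x$. It satisfies the subtour constraint of every set of fewer than $k$ vertices that induces a forest in the support of $x$. In particular, if the support has girth at least $k$, then all cycles of the 2-matching have length at least $k$. The constant is best possible for every $k$, even under this girth condition.

We also show that if every cut with a cycle of the support on both sides has value at least an integer $\kappa\ge3$, then some tour costs at most $1+5/\kappa$ times the cost of $x$.

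## 1 Introduction

In the metric traveling salesman problem (TSP) we are given a set $V$ of $n\ge3$ cities and symmetric nonnegative costs $c$ that satisfy the triangle inequality. We seek a cheapest cycle through all the cities. The standard lower bound is the *subtour LP*, which minimizes $c(x)=\sum_e c_ex_e$ subject to

$$x(\delta(v))=2\quad (v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V),\qquad 0\le x\le 1 .$$

Here $\delta(S)$ is the set of edges with exactly one end in $S$. The *support* of $x$ is the graph $G=(V,E)$ formed by the edges with $x_e>0$.

The integrality gap of this LP is conjectured to be $4/3$ (see Goemans [5]). Wolsey [14] proved an upper bound of $3/2$, and Karlin, Klein and Oveis Gharan [9] lowered it by a very small constant. The bound $4/3$ is known for several classes of half-integral solutions. These include the classes studied by Boyd and Carr [3], by Jin, Klein and Williamson [8], and by Bhattacharjee [1].

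A *2-matching* is a collection of vertex-disjoint cycles, each of length at least three, that covers $V$. Boyd and Carr [3] conjectured that a cheapest 2-matching costs at most $10/9$ times the subtour LP. Schalekamp, Williamson and van Zuylen [11] proved this for all solutions of the LP, with no restriction on their denominators.

It is natural to ask how the constant grows when the 2-matching must also avoid longer subtours. Very little of matching theory carries over to this setting. Minimum-cost triangle-free 2-matchings were only recently shown to be computable in polynomial time [15], and excluding cycles of length four as well makes the problem NP-hard [13].

We determine the exact constant, for every size bound, for subtours whose vertices induce a forest in the support. Put

$$\rho_k=\frac43-\frac{2}{3k},\qquad\text{so that}\qquad \rho_3=\frac{10}9,\quad\rho_4=\frac76,\quad\rho_5=\frac65,\quad\rho_6=\frac{11}9,\ \dots$$

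**Theorem 1.1.** *Let $k\ge3$, and let $x$ be any feasible solution of the subtour LP, with support $G$. There is a 2-matching of cost at most $\rho_k\,c(x)$ in which the vertex set of every cycle either has at least $k$ elements or contains a cycle of $G$. For rational data it can be found in time polynomial in $k$ and the input size.*

**Corollary 1.2.** *If $G$ has no cycle of length less than $k$, then there is a 2-matching of cost at most $\rho_k\,c(x)$ all of whose cycles have length at least $k$.*

For $k=3$ the hypothesis of the corollary always holds, and we recover the theorem of [11]. None of these constants can be lowered.

**Theorem 1.3.** *For every $k\ge3$ and $\eta>0$ there is a metric instance with an optimal subtour LP solution $x$ whose support has girth at least $k$, such that every 2-matching without cycles shorter than $k$ costs at least $(\rho_k-\eta)\,c(x)$.*

In these instances $x$ is also an optimal fractional 2-matching. So for each $k$, the worst case of Theorem 1.1 has the form that [11] conjectures for the TSP itself.

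We also obtain a bound for tours. Call a cut $\delta(S)$ *cyclic* if both $G[S]$ and $G[V\setminus S]$ contain a cycle.

**Theorem 1.4.** *Let $x$ be feasible for the subtour LP and let $\kappa\ge3$ be an integer. If $x(\delta(S))\ge\kappa$ for every cyclic cut, then there is a tour of cost at most $(1+5/\kappa)\,c(x)$. In particular, the bound $4/3$ holds when $\kappa\ge15$.*

These results do not settle the $4/3$ conjecture. For $k\ge4$, Theorem 1.1 still allows short subtours around short cycles of the support. Excluding those for all $k$ would prove the conjecture.

Our starting point is the *patterns* of Boyd and Carr [2], which double the edges of a path but omit every third one. In [11], patterns are encoded as edges of a matching problem, so that the matching both adds and removes edges. Mömke and Svensson [10] use a related idea, and Gupta, Sohrabi and Tunçel [6] extend it to degree-bounded joins.

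The pattern gadget of [11] needs paths on which $x_e=1$. For general $x$, that paper uses a different construction, with two copies of each vertex, which only forces components to have three vertices. Our main step is a gadget with $k$ patterns for paths on which $x_e>1/2$. Other edges may leave such a path at any vertex, and a pattern may start or stop wherever one of them is used. We then show that $\rho_kx$ lifts to a point in the polyhedron of this gadget.

Section 2 collects definitions and the polyhedral theorem we need. Section 3 treats the easier limiting case $k=\infty$ and proves Theorem 1.4. Section 4 proves Theorem 1.1, Section 5 proves Theorem 1.3, and Section 6 closes with a conjecture.

## 2 Preliminaries

Throughout, $x$ is feasible for the subtour LP and $G=(V,E)$ is its support. We write $[P]$ for the indicator of a statement $P$.

An *Eulerian multigraph* on $G$ is a vector $m\in\mathbb Z_{\ge0}^E$ with $m(\delta(v))$ even for all $v$. Its *components* are those of the simple graph $(V,\{e:m_e>0\})$. Thus an isolated vertex is a component, and a doubled edge does not count as a cycle.

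If every component has at least three vertices, we can shortcut an Euler tour of each one. This gives a 2-matching of cost at most $c(m)$ whose cycles have the same vertex sets as the components.

We use the description of the bidirected matching polyhedron.

**Theorem 2.1** (Edmonds and Johnson [4]; see Schrijver [12, Chapter 36]). *Let $A$ be an integer matrix in which the absolute values in each column sum to two, and let $r$ be an integer vector. Consider the system $Ay=r$, $y\ge0$, together with upper bounds $y_g\le1$ on some of the variables. For a set $U$ of rows, let $\delta(U)$ be the set of columns $g$ with $\sum_{i\in U}|A_{ig}|=1$. The convex hull of the integer solutions is obtained by adding the inequalities*

$$y(\delta(U)\setminus F)+\sum_{g\in F}(1-y_g)\ \ge\ 1 \tag{1}$$

*for all $U$ and all sets $F\subseteq\delta(U)$ of bounded variables such that $r(U)+|F|$ is odd. A linear function can be minimized over the integer solutions in polynomial time.*

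We view rows as nodes, and columns with two nonzero entries as edges. A column with a single entry $\pm2$ belongs to no set $\delta(U)$.

## 3 Components That Contain a Cycle

We begin with a short argument that removes all acyclic components at once.

**Lemma 3.1.** *Let $\kappa\ge3$ be an integer. Suppose that $\kappa=3$, or that every cyclic cut has value at least $\kappa$. Then there is an Eulerian multigraph on $G$ of cost at most $(1+1/\kappa)\,c(x)$ in which every component contains a cycle.*

*Proof.* Apply Theorem 2.1 to the system

$$y(\delta(v))+2z_v=2\quad(v\in V),\qquad 0\le y\le1,\qquad z\ge0.$$

Its integer solutions are the collections of vertex-disjoint cycles of $G$. We claim that $y=(1-1/\kappa)x$, with $z_v=1/\kappa$, satisfies (1).

Fix $S\subseteq V$ and $F\subseteq\delta(S)$ with $|F|$ odd, and let

$$s=\sum_{e\in\delta(S)}\bigl|x_e-[e\in F]\bigr|.$$

The left side of (1) equals $(1-1/\kappa)s+|F|/\kappa$. It therefore suffices to show that $s<1$ implies $|F|\ge\kappa$.

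If $s<1$, then $x(\delta(S))<|F|+1$. This already gives $|F|\ge3$. It gives $|F|\ge\kappa$ once we know that the cut is cyclic.

Suppose instead that one side, say $G[S]$, is a forest. Color it properly with signs $\pm1$, and add the degree equations of $S$ with these signs. The edges inside $S$ cancel, so a signed sum of the values $x_e$, $e\in\delta(S)$, is an even integer. The same signed sum of the values $[e\in F]$ is odd. Hence $s\ge1$, a contradiction.

It follows that there is a random collection $D$ of disjoint cycles that contains each edge $e$ with probability $(1-1/\kappa)x_e$. It misses each vertex with probability $1/\kappa$.

The numbers $x_e/2$, for $v\in e$, form a fractional matching between vertices and edges that saturates $V$. By integrality of the bipartite matching polytope, there is a random injection $\varphi:V\to E$ with $\Pr[\varphi(v)=e]=x_e/2$ for every $e\in\delta(v)$. Choose $\varphi$ independently of $D$, and add two copies of $\varphi(v)$ for every vertex $v$ that $D$ misses.

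The result is Eulerian, and the expected multiplicity of $e$ is $(1-1/\kappa)x_e+2x_e/\kappa$. A component that contains no cycle of $D$ has at least as many distinct edges as vertices, because $\varphi$ is injective. So it also contains a cycle. ∎

To get a tour we join the components by a doubled spanning tree, as Haddadan, Newman and Ravi [7] do for cycle covers of cubic graphs.

*Proof of Theorem 1.4.* Contract the components given by Lemma 3.1. Every cut of the contracted graph comes from a cyclic cut of $G$. Hence the edges between the parts of any partition into $p\ge2$ parts have $x$-value at least $p\kappa/2$.

So $(2/\kappa)x$ satisfies the partition inequalities that describe the dominant of the spanning tree polytope. Some spanning tree of the contracted graph therefore costs at most $(2/\kappa)c(x)$. Add two copies of it and shortcut. ∎

With $\kappa=3$, Lemma 3.1 gives Theorem 1.1 with $4/3$ in place of $\rho_k$. Reaching the exact constant takes more work.

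## 4 A Polyhedral Proof of the Main Theorem

Fix $k\ge3$ and write $\rho=\rho_k$. Theorem 1.1 follows by shortcutting from the next statement.

**Theorem 4.1.** *There is an Eulerian multigraph $m$ on $G$ with $c(m)\le\rho\,c(x)$ in which every component contains a cycle or has at least $k$ vertices. It can be found in time polynomial in $k$ and the input size.*

### 4.1 The integer program

Call an edge of $G$ *heavy* if $x_e>1/2$, and *light* otherwise. Each vertex meets at most three heavy edges. A vertex is *inner* if it meets exactly two, and *outer* otherwise.

The heavy edges decompose into trails between outer vertices and cycles of inner vertices. We orient them so that each inner vertex has one entering and one leaving heavy edge.

We build a graph $\Gamma$. Its nodes are the vertices of $V$, together with nodes $(v,t)$ for every inner vertex $v$ and every $t\in\mathbb Z_k$. It has three kinds of edges, each with a nonnegative variable.

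- Each light edge $f$ of $G$ is an edge of $\Gamma$, with variable $y(f)\le1$.
- Each heavy edge $e$, oriented from $u$ to $v$, gives $k$ *tracks*, with variables $y(e,t)$ for $t\in\mathbb Z_k$. Track $t$ starts at $(u,t-1)$ if $u$ is inner, and at $u$ otherwise. It ends at $(v,t)$ if $v$ is inner, and at $v$ otherwise. Track $0$ is the *gap* of $e$, and we require $y(e,0)\le1$.
- For each inner end $v$ of a heavy edge $e$ and each $t$, a *spoke* joins the node $v$ to the end of track $t$ at $v$. Its variable is $y(e,t,v)$. The spokes with $t=0$ are the *gap spokes*.

Only light edges and gaps have upper bounds.

The idea is that a pattern cuts a heavy path into blocks of $k$ vertices. It doubles the $k-1$ edges inside each block and omits the edges between blocks. Track $t\ne0$ says that $e$ is the $t$-th edge of a block, and the gap says that $e$ is omitted.

If a heavy edge $e$ meets an outer vertex $v$, its *closing track* at $v$ is $\tau(e,v)=1$ if $e$ leaves $v$, and $\tau(e,v)=k-1$ if $e$ enters $v$. This is the track on which $v$ is the first or last vertex of a block.

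Let $\sigma_0=-1$, and let $\sigma_t=1$ for $t\ne0$. For each inner vertex $v$, with entering edge $e$ and leaving edge $e'$, we require

$$y(e,t)+\sigma_t\,y(e,t,v)=y(e',t+1)+\sigma_{t+1}\,y(e',t+1,v)\qquad(t\in\mathbb Z_k), \tag{2}$$

$$\sum_{f\in\delta(v)\text{ light}}y(f)=\sum_{t\in\mathbb Z_k}\bigl(y(e,t,v)+y(e',t,v)\bigr). \tag{3}$$

For each outer vertex $v$ we introduce a variable $z_v\ge0$ and require

$$\sum_{f\in\delta(v)\text{ light}}y(f)+\sum_{e\in\delta(v)\text{ heavy}}\Bigl(1+y(e,\tau(e,v))-\sum_{t\ne\tau(e,v)}y(e,t)\Bigr)=2+2z_v. \tag{4}$$

There is one equation for each node of $\Gamma$. Each edge variable appears, with coefficient $\pm1$, exactly in the equations of its two ends. So Theorem 2.1 applies.

The constant term of an equation is odd exactly at the vertices that meet an odd number of heavy edges. We call this set $T$. All its members are outer.

A solution $y$ defines multiplicities

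$$m_f=y(f)\ \ \text{for light } f,\qquad m_e=1-y(e,0)+\sum_{t\ne0}y(e,t)\ \ \text{for heavy } e. \tag{5}$$

### 4.2 Integer solutions

**Lemma 4.2.** *For every integer solution, $m$ is an Eulerian multigraph, and each of its components contains a cycle or has at least $k$ vertices.*

*Proof.* The bound on gaps gives $m\ge0$. For heavy $e$ we have $m_e\equiv1+\sum_ty(e,t)\pmod2$. So (4) makes the degree of each outer vertex even. Adding the $k$ equations (2) and equation (3) modulo 2 does the same for each inner vertex.

Let $C$ be a component that is a tree. The edges of odd multiplicity form a graph with even degrees, so none of them meets $C$. Thus $y(f)=0$ for every light edge $f$ that meets $C$. By (3), all spokes vanish at each inner vertex of $C$, and there (2) becomes

$$y(e,t)=y(e',t+1)\qquad(t\in\mathbb Z_k). \tag{6}$$

Suppose first that all vertices of $C$ are inner. Then $C$ is a directed path of heavy edges, possibly a single vertex. The heavy edge entering its first vertex and the heavy edge leaving its last vertex both have multiplicity zero. On each of them the gap therefore has value one, and all other tracks have value zero. Applying (6) at the $|C|$ vertices of the path gives $|C|\equiv0\pmod k$. Hence $|C|\ge k$.

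Now suppose that $C$ has an outer vertex. Say that track $t$ *dominates* a heavy edge $e$ if

$$y(e,t)>\sum_{t'\ne t}y(e,t').$$

At most one track dominates $e$. If a track other than the gap does, then $m_e>0$.

At an outer vertex $v$ of $C$, the light terms of (4) vanish and each heavy term is even. Some heavy term is therefore at least two. This means that some heavy edge at $v$ is dominated by its closing track at $v$. Choose one such edge and call it the *exit* of $v$.

Start at an outer vertex of $C$ and walk as follows. At an outer vertex take its exit, and at an inner vertex continue along the other heavy edge. Suppose the walk has at most $k-2$ edges so far, of which $j\ge1$ come after its last departure from an outer vertex. By (6), its last edge is dominated by track $j$ if we are moving forward, and by track $-j$ if we are moving backward.

- If we have reached an inner vertex, the next edge is dominated by track $\pm(j+1)\ne0$. So it belongs to $C$.
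- If we have reached an outer vertex, the closing track of the last edge there is $-1$ when moving forward and $1$ when moving backward. Since $j\le k-2$, this is not the dominating track. So the exit is a different edge, and it belongs to $C$.

We obtain a walk of $k-1$ edges in $C$ that never immediately retraces an edge. In a tree such a walk is a path, so $|C|\ge k$. ∎

### 4.3 A fractional solution

Put $\beta=\frac1{3k}$. For heavy $e$, put $\gamma_e=\frac23(1-x_e)$, so that $0\le\gamma_e<\frac13$. Let $\lambda_v$ be the total $x$-value of the light edges at $v$. We will use the identities

$$\rho=\frac23\Bigl(2-\frac1k\Bigr),\qquad\frac\rho2=\frac23-\beta,\qquad\gamma_e+\gamma_{e'}=\frac23\lambda_v, \tag{7}$$

where the last one holds for an inner vertex $v$ with heavy edges $e$ and $e'$.

Define $\bar y(f)=\rho x_f$ for light $f$. For heavy $e$, define

$$\bar y(e,t)=\begin{cases}\beta+\gamma_e&t=0,\\[2pt] \beta-\gamma_e/k&t\ne0,\end{cases}\qquad\qquad \bar y(e,t,v)=\begin{cases}\gamma_e&t=0,\\[2pt] \gamma_e/k&t\ne0.\end{cases}$$

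All these values lie in $[0,1]$.

**Lemma 4.3.** *For a suitable $z\ge0$, the vector $\bar y$ satisfies (2)–(4). Its image under (5) is $\rho x$.*

*Proof.* Both sides of (2) equal $\beta$. By (7), both sides of (3) equal $\rho\lambda_v$.

In (4), the term of a heavy edge $e$ equals

$$1-(\beta+\gamma_e)-(k-3)\Bigl(\beta-\frac{\gamma_e}k\Bigr)=\frac23-\frac4{3k}+\frac{2x_e}k.$$

If the outer vertex $v$ meets $h$ heavy edges, the left side of (4) is therefore

$$h\Bigl(\frac23-\frac4{3k}\Bigr)+\frac4k+\Bigl(\rho-\frac2k\Bigr)\lambda_v.$$

This expression increases with $\lambda_v$. It equals $2$ for $(h,\lambda_v)=(3,0)$ and for $(h,\lambda_v)=(1,1)$, and we have $\lambda_v\ge1$ whenever $h=1$. For $h=0$ it equals $2\rho$. So it is always at least $2$.

Finally, for heavy $e$, formula (5) gives

$$1+(k-2)\beta-\Bigl(2-\frac1k\Bigr)\gamma_e=\rho-\rho(1-x_e)=\rho x_e. \qquad ∎$$

### 4.4 The parity inequalities

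**Lemma 4.4.** *The vector $\bar y$ satisfies all inequalities (1).*

*Proof.* Fix a set $U$ of nodes of $\Gamma$. Fix a set $F\subseteq\delta(U)$ of light edges and gaps such that $|U\cap T|+|F|$ is odd. We call the edges of $\delta(U)$ *cut*.

We compare $U$ with a random cut of $G$. For $v\in V$, let $q_v=[v\in U]$. For inner $v$, let $p_v$ be the fraction of the $k$ nodes $(v,t)$ that lie in $U$. For outer $v$, let $p_v=q_v$. Choose $\theta$ uniformly from $(0,1)$, and set

$$W=\{v\in V:p_v>\theta\},\qquad M=W\,\triangle\,(U\cap V).$$

The set $M$ contains only inner vertices. We call $W$ *proper* if $\emptyset\ne W\ne V$; in that case $x(\delta(W))\ge2$. Below, $\delta(W)$ always refers to $G$.

Let $j$ be the number of heavy edges in $\delta(W)$. Then $j\equiv|W\cap T|=|U\cap T|\pmod2$, so

$$j+|F|\ \text{ is odd for every }\theta. \tag{8}$$

A light edge of $\delta(W)$ is either cut or has an end in $M$. By (7),

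$$\sum_{e\text{ heavy}}\gamma_e|e\cap M|=\frac23\sum_{v\in M}\lambda_v.$$

Since $\rho\ge\frac23$, every set $B$ of light edges in $\delta(W)$ satisfies

$$\bar y(B\cap\delta(U))+\sum_{e\text{ heavy}}\gamma_e|e\cap M|\ \ge\ \frac23\,x(B). \tag{9}$$

For a heavy edge $e=uv$, let $w_e$ be the total $\bar y$-value of its cut tracks and cut spokes. Define the random variables

$$
\begin{aligned}
X_e&=\bigl(\tfrac13-\gamma_e\bigr)\,[e\in\delta(W)]+\gamma_e|e\cap M|,\\
X'_e&=X_e+\bigl(1-\tfrac1k\bigr)\gamma_e\,[q_u\ne q_v],\\
X''_e&=X_e+\gamma_e\,[e\in\delta(W)\text{ and }e\cap M=\emptyset].
\end{aligned}
$$

Suppose $e\in\delta(W)$. Then $X''_e\ge\frac13$. Moreover, $X'_e\ge\frac13$ if $e$ meets $M$, and $X'_e=\frac13-\gamma_e/k\ge\frac13-\beta$ if it does not.

**Claim 4.5.** *The cut spokes of $e$ have total value at least $\gamma_e\,\mathbb E|e\cap M|$. Furthermore, $\mathbb E X'_e\le w_e$ and $\mathbb E X''_e\le w_e$.*

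*Proof.* For an inner end $v$ of $e$, the probability $\Pr[v\in M]=|p_v-q_v|$ is the fraction of the $k$ spokes of $e$ at $v$ that are cut. Each spoke has value at least $\gamma_e/k$, which gives the first statement.

Next, $\Pr[e\in\delta(W)]=|p_u-p_v|$ is at most the fraction of the tracks of $e$ that are cut. So $\mathbb E X_e$ is paid for by charging $\gamma_e/k$ to each cut spoke and $(\frac13-\gamma_e)/k$ to each cut track.

This leaves a surplus of $(1+1/k)\gamma_e$ on the gap and $(1-1/k)\gamma_e$ on each gap spoke. The gap and the gap spokes form a path from $u$ to $v$ in $\Gamma$. If $q_u\ne q_v$, one of them is cut, and its surplus pays for $X'_e-X_e$.

The event in the definition of $X''_e$ also requires $q_u\ne q_v$. If the gap is cut, its surplus pays for $X''_e-X_e$. Otherwise a gap spoke is cut. The corresponding end of $e$ then lies in $M$ with probability at least $1/k$. So the event has probability at most $1-1/k$, and the surplus of that spoke suffices. ∎

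We now distinguish four cases, according to $F$.

**Case 1: $F=\emptyset$.** By (8), $j$ is odd, so $W$ is proper. Consider the sum of all $X''_e$ and of the values of the cut light edges.

If $j\ge3$, this sum is at least one. If $j=1$, let $e$ be the heavy edge in $\delta(W)$. The light edges of $\delta(W)$ have $x$-value at least $2-x_e$. By (9), the sum is at least

$$\frac13-\gamma_e+\frac23(2-x_e)=1.$$

Taking expectations and using Claim 4.5 gives $\bar y(\delta(U))\ge1$.

**Case 2: $|F|\ge2$.** A light edge in $F$ contributes at least $1-\rho/2=\frac13+\beta$ to the left side of (1). A gap in $F$ contributes at least $\frac23-\beta$, which is at least $\frac13+\beta$. So (1) holds if $|F|\ge3$ or if $F$ contains a gap.

If $F$ consists of two light edges, then $j$ is odd. Hence $\sum_ew_e\ge\mathbb E\sum_eX''_e\ge\frac13$, and (1) holds again.

**Case 3: $F=\{f\}$ for a light edge $f$.** We must show that $\bar y(\delta(U)\setminus\{f\})\ge\rho x_f$. Let $Y$ be the sum of all $X'_e$ and of the values of the cut light edges other than $f$. By Claim 4.5, it suffices to show $Y\ge\rho x_f$ for every $\theta$.

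Suppose $W$ is not proper. Since $f$ is cut, one of its ends, say $v$, lies in $M$. Let $e=uv$ be a heavy edge at $v$. Either $u\in M$ as well, or $q_u\ne q_v$. In both cases $X'_e\ge(2-1/k)\gamma_e$. Summing over the two heavy edges at $v$ gives $Y\ge\rho\lambda_v\ge\rho x_f$.

Suppose $W$ is proper. Since $x_f\le\frac12$, it suffices to show $Y\ge\frac23-\beta$. By (8), $j$ is even.

- If $j=0$, then (9) gives $Y\ge\frac23\cdot\frac32=1$.
- If $j\ge4$, then $Y\ge4(\frac13-\beta)\ge\frac89$.
- If $j=2$ and one of the two heavy edges of $\delta(W)$ meets $M$, then $Y\ge\frac13+(\frac13-\beta)$.

In the remaining situation, $\delta(W)$ contains two heavy edges $e,e'$, and both avoid $M$. The light edges of $\delta(W)$ other than $f$ have $x$-value at least $\frac32-x_e-x_{e'}$. By (9),

$$Y\ \ge\ \frac23-\frac{\gamma_e+\gamma_{e'}}k+\max\Bigl\{0,\ \gamma_e+\gamma_{e'}-\frac13\Bigr\}\ \ge\ \frac23-\beta.$$

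**Case 4: $F=\{g\}$, where $g$ is the gap of a heavy edge $e=uv$.** Write $\gamma=\gamma_e$. We must show that

$$\bar y(\delta(U)\setminus\{g\})\ge\beta+\gamma. \tag{10}$$

Let $Z$ be the sum of $X''_{e'}$ over all heavy $e'\ne e$, plus the values of the cut light edges. By Claim 4.5, the cut edges other than the tracks and spokes of $e$ have total value at least $\mathbb EZ$. Again $j$ is even. We need two bounds on $Z$.

(a) *If $W$ is proper, then $Z\ge\frac13$.* If $j\ge2$, then $\delta(W)$ contains a heavy edge other than $e$, which contributes at least $\frac13$. If $j=0$, then (9) gives $Z\ge\frac43-2\gamma\ge\frac23$.

(b) *If $e\in\delta(W)$ and $e\cap M=\emptyset$, then $Z\ge\frac13+\gamma$.* If $j\ge4$, then $Z\ge1$. If $j=2$ and $e'$ is the other heavy edge of $\delta(W)$, then (9) gives

$$Z\ge\frac13-\gamma_{e'}+\frac23(2-x_e-x_{e'})=\frac13+\gamma.$$

Assume first that $p$ is not constant on $V$. Its values are multiples of $1/k$, so $W$ is proper with probability at least $1/k$. Thus $\mathbb EZ\ge\beta$ by (a). If a gap spoke of $e$ is cut, it adds $\gamma$, and (10) follows.

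If no gap spoke of $e$ is cut, then $q_u\ne q_v$, because $g$ is cut. So for every $\theta$, either $e$ meets $M$ or (b) applies. Together with (a), this gives

$$Z+\gamma|e\cap M|\ \ge\ \gamma+\frac13\,[W\text{ is proper}].$$

Taking expectations and using the first statement of Claim 4.5 proves (10).

Finally, assume that $p$ is constant on $V$. The ends of $g$ lie on opposite sides of $U$, so the constant is strictly between $0$ and $1$. Hence all vertices are inner, and each lies in $M$ with probability at least $1/k$.

Since $p_u=p_v$, some track $t\ne0$ of $e$ crosses the cut in the direction opposite to $g$. It contributes $\beta-\gamma/k$, so it remains to find a further $\gamma+\gamma/k$. At each end of $e$, exactly one of the spokes to tracks $0$ and $t$ is cut. If one of these two cut spokes is a gap spoke, their total value is at least $\gamma+\gamma/k$, as required.

Otherwise $q_u\ne q_v$. Since $W$ is never proper, $|e\cap M|=1$ for every $\theta$. So the cut spokes of $e$ have value at least $\gamma$. The light edges at $u$ end outside $\{u,v\}$, and therefore

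$$\mathbb EZ\ \ge\ \frac23\sum_{i\in V\setminus\{u,v\}}\lambda_i\Pr[i\in M]\ \ge\ \frac{2\lambda_u}{3k}\ \ge\ \frac\gamma k.$$

This proves (10) and completes the proof of the lemma. ∎

*Proof of Theorem 4.1.* By Theorem 2.1 and Lemmas 4.3 and 4.4, the point $\bar y$ lies in the convex hull of the integer solutions of (2)–(4). The cost $c(m)$ is an affine function of $y$. It is nonnegative on all solutions and equals $\rho\,c(x)$ at $\bar y$. So a minimum-cost integer solution has $c(m)\le\rho\,c(x)$, and Lemma 4.2 gives the required structure. The system has $O(kn+|E|)$ variables, which gives the running time. ∎

## 5 The Bounds Are Tight

We modify the familiar example with three long paths so that its support has large girth.

*Proof of Theorem 1.3.* Take a cycle, which we call a *ring*, on the vertices

$$u_1,a_1,\dots,a_k,u_2,b_1,\dots,b_k,u_3$$

in this order. For each $i$, join $a_i$ to $b_i$ by a new path of $k$ edges. Take two copies of this graph. For $i=1,2,3$, join the two copies of $u_i$ by a *long path* of $\ell\ge k$ edges.

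Call the result $G$. Every cycle of $G$ is a ring or contains one of the added paths, so $G$ has girth at least $k$. Let $x_e=\frac12$ on the rings and $x_e=1$ on all other edges of $G$.

The degree constraints clearly hold. We check the cuts according to how many rings they split.

- If a cut splits both rings, it has value at least two.
- If it splits neither ring, then it crosses all three long paths, or it crosses some added path twice.
- Suppose it splits exactly one ring. We may assume that it contains only two edges of that ring. One of the two resulting arcs lies on the opposite side from the other ring. If this arc contains some $u_i$, then a long path is crossed. If not, the arc consists only of vertices $a_i$ or only of vertices $b_i$, and a path from some $a_i$ to $b_i$ is crossed.

So $x$ is feasible. Let $c$ be the shortest-path metric of $G$ with unit lengths. Then $c(x)=n=3\ell+O(k^2)$. All costs are at least one, so $x$ is optimal even without the subtour constraints.

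Now take a 2-matching without cycles shorter than $k$, and replace each of its edges by a shortest path. We get an Eulerian multigraph on $G$ of the same cost, in which every component has at least $k$ vertices.

Along each long path, all multiplicities have the same parity. The three parities cannot all be odd, because choosing one edge from each long path gives a cut.

An odd path costs at least $\ell$. On an even path, any two edges of multiplicity zero have at least $k$ vertices between them. Such a path therefore costs at least

$$2\bigl(\ell-\lceil\ell/k\rceil\bigr)\ \ge\ 2\ell\Bigl(1-\frac1k\Bigr)-2\ \ge\ \ell-2.$$

The total cost is at least $2\ell+2\ell(1-1/k)-6=3\rho_k\ell-6$. Letting $\ell$ grow proves the theorem. ∎

## 6 Conjectures and Conclusions

We have determined the worst-case cost of excluding small subtours that induce forests in the support. It rises from the Boyd–Carr value $10/9$ towards $4/3$, and at every step it is approached by fractional 2-matchings.

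Our integer program imposes no size requirement on a component that contains a cycle of the support. We conjecture that imposing one would not increase the worst-case ratio.

**Conjecture 1.** *For every metric instance and every $k$ with $3\le k\le n$, there is a 2-matching without cycles shorter than $k$ whose cost is at most $\rho_k$ times the value of the subtour LP.*

The case $k=3$ is the theorem of [11]. Corollary 1.2 proves the conjecture for all $k$ up to the girth of the support of an optimal solution. For $k>n/2$ such a 2-matching is a tour, so the full conjecture implies that the integrality gap of the subtour LP is $4/3$.
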